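\documentclass[a4paper,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}}

\title{Variational Auto-Encoders on the sphere:\\ A proof of failure by sign flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Berger and Sebag showed that a Variational Auto-Encoder with observation model $\Normal(\cdot,\sigma^2\Id)$, however powerful, cannot learn the sphere of radius $R$ in $\mathbb{R}^D$ when $\sigma \geq R/\sqrt{D-1}$.
Our first contribution is a proof of this theorem in two chains of inequalities, using only Jensen's inequality, the symmetries of the sphere and $\cosh t \leq e^{t^2/2}$. It involves no spherical coordinates, derivatives or moment formulas, and it assumes no symmetry of the optimal model.
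Our second contribution comes from the same lines: the failure occurs as soon as $\sigma \geq R/\sqrt{D}$. A linear model shows that this threshold is exact.
\end{abstract}

\section{Introduction}
A Variational Auto-Encoder (VAE) \cite{kingma,rezende} with a Normal observation model generates a sample by adding noise of scale $\sigma$ to the output of its decoder. Berger and Sebag \cite[Theorem 1]{bs} showed that neither more data nor larger networks can repair a bad choice of this scale. For data spread over a sphere of radius $R$ in $\mathbb{R}^D$, and for
\begin{equation}
  \sigma \geq \frac{R}{\sqrt{D-1}}, \label{eq:bs}
\end{equation}
the optimal VAE generates a single Normal distribution located at the center of the sphere. Their proof reduces the problem to a one-parameter family of models, and studies the likelihood along this family.

The first claim of this paper is that both steps can be skipped. Any VAE can be compared directly with the one whose decoder always returns the center. The comparison involves one exponential average over the sphere. This average is bounded in one line, by turning the decoder output toward the diagonal $(1,\dots,1)$ and flipping the signs of the data coordinates.

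The second claim is that the shorter argument proves more. It describes all global optima, and it replaces $D-1$ by $D$ in Eq.~(\ref{eq:bs}), which is best possible. The tools are classical and are credited below; the contribution lies in the proof assembled from them.

Section~\ref{sec:formal} fixes the setting and reviews earlier work. Section~\ref{sec:th} proves the theorem, then two complements on which it does not depend. Section~\ref{sec:inspect} compares the proof with the other available routes, and some remaining questions close the paper.

\section{Formal Background and Related Work}\label{sec:formal}
A VAE consists of a prior $p$ on a latent space, a decoder $z \mapsto \mu(z) \in \mathbb{R}^D$ and an encoder $q(\cdot|x)$. The latent space is any standard Borel space, and nothing beyond measurability is required of $\mu$ and $q$. With $g$ the density of $\Normal(0,\sigma^2\Id)$, the generated distribution has the positive continuous density
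\begin{equation}
  p_\theta(x) = \E_{z\sim p}\; g(x-\mu(z)). \label{eq:mix}
\end{equation}
The loss at $x$ is the sum of a reconstruction term and a latent term, either of which may be $+\infty$:
\begin{align*}
  \ell(x) ={}& \E_{z\sim q(\cdot|x)}\bigl[-\log g(x-\mu(z))\bigr] \\
  &+ D_{KL}\bigl(q(\cdot|x)\,\|\,p\bigr).
\end{align*}
It obeys the Evidence Lower Bound:\footnote{If $\ell(x)$ is finite, $q = q(\cdot|x)$ has a density $w$ with respect to $p$, and Jensen's inequality gives $-\ell(x) = \E_q \log [g(x-\mu)/w] \leq \log \E_q [g(x-\mu)/w] \leq \log p_\theta(x)$.}
\begin{equation}
  -\ell(x) \leq \log p_\theta(x). \label{eq:elbo}
\end{equation}
In the large sample limit, training minimizes $\Loss = \E\,\ell(X)$, where $X$ follows the data distribution.

We call a VAE \emph{collapsed} if $\mu(z)=0$ for $p$-almost every $z$ and $q(\cdot|X)=p$ almost surely. Such a VAE generates $\Normal(0,\sigma^2\Id)$, reconstructs the data as the single point $0$, and has loss
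\[
  \Loss_0 = -\E \log g(X).
\]

\paragraph{Mixture likelihoods.}
Maximizing the likelihood of Eq.~(\ref{eq:mix}) over all laws of $\mu(z)$ is the nonparametric maximum likelihood problem for Gaussian mixtures, whose optimality criterion is due to Lindsay \cite{lindsay}. The second half of our proof is the easy direction of this criterion, written out for a point mass. Polyanskiy and Sellke \cite{ps} study this problem for spherical data: they exhibit an optimum carried by a concentric sphere, then prove separately that it is unique. Dytso and Cardone \cite{dc} solve the closely related rate-distortion problem for the sphere, through Karush--Kuhn--Tucker conditions and Bessel functions.

\paragraph{Collapse thresholds.}
The collapsed solution is known to change stability when $\sigma^2$ crosses the top eigenvalue of the data covariance, here $R^2/D$. This holds in deterministic annealing \cite{rose} and in linear VAEs \cite{lucas}; local analyses of other VAEs are given in \cite{li,doutsas}. Berger and Sebag also notice the local change at $R=\sigma\sqrt{D}$, and plot the transition for $D=2$. Local stability does not by itself exclude a better nonlinear model far from the collapsed one.

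\paragraph{Exponential averages.}
The first half of our proof establishes a known fact: the uniform law on the sphere is sub-Gaussian with variance proxy $R^2/D$. It is commonly derived from the moments of a coordinate or from its Beta law (see e.g.\ \cite{yli}). We derive it from the bound on sums of random signs found in Hoeffding's inequality \cite{hoeffding}. Viewing the sum of the coordinates of a sign-symmetric unit vector as such a sum is an idea from Efron's study of Student's test \cite{efron}.

\section{Impact of a wide observation model}\label{sec:th}
Two terms of \cite[Theorem 1]{bs} receive their precise meaning in its proof, and we keep that meaning. The data are radially symmetrical, that is, uniform on the sphere. The failure to characterize the sphere means that the optimal generated distribution is one Normal distribution with the same center. We place this center at the origin.

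\subsection{Non-identifiability of the sphere}

\begin{theorem}\label{thm}
Let $D\geq 1$, $R>0$, and let $X$ be uniform on the sphere $\{x\in\mathbb{R}^D : \|x\|=R\}$. Assume that
\[
  \sigma \geq \frac{R}{\sqrt{D}},
\]
which holds in particular under Eq.~(\ref{eq:bs}).

Then every VAE with observation model $\Normal(\cdot,\sigma^2\Id)$ satisfies $\Loss \geq \Loss_0$, with equality if and only if it is collapsed.
\end{theorem}

\begin{proof}
A change of the unit of length does not affect $\Loss-\Loss_0$. We thus take $\sigma=1$, so that $R^2\leq D$.

Let $m\in\mathbb{R}^D$ be nonzero. The law of $X$ is invariant under orthogonal maps, so in computing $\E\, e^{\langle m,X\rangle}$ we may take $m=(a,\dots,a)$ with $Da^2=\|m\|^2$. This law is also invariant under the $2^D$ sign flips of the coordinates. Averaging over them gives
\begin{equation}
\begin{split}
  \E\, e^{\langle m,X\rangle}
  &= \E \prod_{i=1}^D \cosh(aX_i) \\
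  &< e^{a^2R^2/2} \leq e^{\|m\|^2/2}.
\end{split}
\label{eq:flip}
\end{equation}
The strict inequality uses $\sum_i X_i^2=R^2>0$ and $\cosh t<e^{t^2/2}$ for $t\neq0$. (Compare the power series: $(2k)!\geq 2^k k!$, strictly for $k\geq2$.)

Now consider any VAE. Applying in turn Eq.~(\ref{eq:elbo}), Jensen's inequality, Eq.~(\ref{eq:mix}) with Tonelli's theorem, and Eq.~(\ref{eq:flip}), we get
\begin{equation}
\begin{split}
  &\Loss_0-\Loss
  \leq \E\log\frac{p_\theta(X)}{g(X)}
  \leq \log\E\,\frac{p_\theta(X)}{g(X)} \\
  &\quad= \log \E_{z\sim p}\Bigl[e^{-\|\mu(z)\|^2/2}\,\E_X\, e^{\langle\mu(z),X\rangle}\Bigr] \\
  &\quad\leq 0.
\end{split}
\label{eq:chain}
\end{equation}
The bracket equals $1$ where $\mu(z)=0$ and is less than $1$ elsewhere. Hence $\Loss>\Loss_0$ unless $\mu=0$ $p$-almost everywhere. In that remaining case
\[
  \Loss=\Loss_0+\E\, D_{KL}\bigl(q(\cdot|X)\,\|\,p\bigr),
\]
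since a finite divergence forces $\mu=0$ under $q$ as well. This equals $\Loss_0$ exactly when $q(\cdot|X)=p$ almost surely.
\end{proof}

All spheres of radius at most $\sigma\sqrt{D}$ therefore lead to the same generative model $\Normal(0,\sigma^2\Id)$, which retains nothing of their radius. The conclusion holds for any architecture able to represent a collapsed VAE, and in particular for arbitrarily powerful ones.

\subsection{The critical sharpness}
Write $s=R/\sqrt{D}$. The probabilistic PCA solution \cite{tipping,lucas} shows that the range $\sigma\geq s$ cannot be enlarged.

\begin{proposition}
If $0<\sigma<s$, there is a linear VAE with $\Loss<\Loss_0$.
\end{proposition}

\begin{proof}
Let $b=\sqrt{s^2-\sigma^2}$. Take $p=\Normal(0,\Id)$ on $\mathbb{R}^D$ and $\mu(z)=bz$, so that $p_\theta$ is the density of $\Normal(0,s^2\Id)$. Take for encoder the exact posterior $\Normal(bx/s^2,(\sigma^2/s^2)\Id)$, which makes Eq.~(\ref{eq:elbo}) an equality. With $u=s^2/\sigma^2>1$,
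\begin{align*}
  \Loss &= \tfrac{D}{2}\bigl(\log(2\pi s^2)+1\bigr),\\
  \Loss_0 &= \tfrac{D}{2}\bigl(\log(2\pi\sigma^2)+u\bigr).
\end{align*}
Thus $\Loss_0-\Loss=\frac{D}{2}(u-1-\log u)>0$.
\end{proof}

\subsection{Approaching the optimum}
A family of networks might approach the optimal loss without reaching it. The failure persists in that case. Denote the mean latent term and the mean squared reconstruction error by
\begin{align*}
  K &= \E\, D_{KL}\bigl(q(\cdot|X)\,\|\,p\bigr),\\
  M &= \E_X\,\E_{z\sim q(\cdot|X)}\|X-\mu(z)\|^2.
\end{align*}
A collapsed VAE has $K=0$ and $M=R^2$.

\begin{corollary}
Let $D\geq2$ and assume Eq.~(\ref{eq:bs}). Any VAE with $\Loss\leq\Loss_0+\delta$ satisfies
\[
  K\leq D\delta \quad\text{and}\quad M\geq(1-2\delta)R^2.
\]
\end{corollary}

\begin{proof}
Both $K$ and $M$ are finite, and by definition
\[
  \Loss-\Loss_0=K-\frac{R^2-M}{2\sigma^2}.
\]
Theorem~\ref{thm}, applied to the same $p$, $\mu$ and $q$ with $s$ in place of $\sigma$, gives $R^2-M\leq 2s^2K$. Therefore $\delta\geq(1-s^2/\sigma^2)K\geq K/D$, and then $R^2-M\leq 2s^2D\delta=2\delta R^2$.
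\end{proof}

\section{Inspecting the proof}\label{sec:inspect}
A proof of the theorem has two tasks: to handle an infinite-dimensional set of models, and to control an average over the sphere. This section compares how each task is carried out here and elsewhere.

\subsection{Handling all models}
In \cite{bs}, the optimal law of $\mu(z)$ is first taken to be radially symmetrical, then to be carried by one sphere of radius $r$, and $r$ is finally optimized. The symmetry is asserted without proof. Concavity shows that symmetrizing a model does not lower its likelihood, but ruling out asymmetrical optima takes a further argument, of the kind given in \cite{ps}.

Eq.~(\ref{eq:chain}) replaces all these steps. It applies to every model, so that existence and uniqueness of the optimal distribution are read from one inequality.

\subsection{Averaging over the sphere}
In \cite{bs}, the likelihood is written in spherical coordinates and differentiated in $r$. The derivative is then brought to a form of visible sign by an integration by parts, which is left to the reader. The final bound $\sin^2\phi\leq1$ is responsible for the $D-1$ in Eq.~(\ref{eq:bs}). In \cite{dc}, the same average is expressed with Bessel functions.

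The shortest other route we know is to combine Lindsay's criterion with the usual proof of the sub-Gaussian bound. That proof expands the exponential and relies on the identity
\[
  \E\langle m,X\rangle^{2k}
  =\frac{(2k-1)!!\,(R\|m\|)^{2k}}{D(D+2)\cdots(D+2k-2)},
\]
or on a comparison with Gaussian moments. Either one must first be obtained from a Beta integral or from the polar decomposition of a Gaussian vector.

Eq.~(\ref{eq:flip}) needs neither the law nor the moments of a coordinate. Once $m$ is on the diagonal, all coordinates carry the same weight $a$, and the upper bound depends on $X$ only through $\sum_i X_i^2$. This sum is constant on the sphere, so no integral is left to evaluate.

\section{Conclusion and Perspectives}
The theorem of Berger and Sebag follows from an average over sign flips and Jensen's inequality. The same argument shows that the global optima are the collapsed VAEs whenever $\sigma\geq R/\sqrt{D}$, and a linear VAE does better than collapse for every smaller $\sigma$.

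A first perspective concerns other data. Eq.~(\ref{eq:chain}) uses the sphere only through Eq.~(\ref{eq:flip}), so a sub-Gaussian bound for another manifold yields a collapse threshold for that manifold. A second perspective concerns the training dynamics. The benefit of learning $\sigma$, observed experimentally in \cite{bs}, depends on the optimization path and is not addressed by a comparison of global optima.

\end{document}
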